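# Noiseless Rates for Noisy Tilted Sampling: Brownian Races, Fourth-Order Error, and Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In tilted sampling, a learner must draw from the Gibbs distribution of an unknown reward while seeing one noisy reward per draw. Existing guarantees compare the learner's internal sampling distribution with the target, and are therefore limited by the rates of noisy regression. We study what the user of a sampler receives. Our *output regret* is the temperature-normalized KL divergence between the joint law of all $T$ outputs and that of independent draws from the target. For Gaussian noise of standard deviation $\sigma$ and inverse temperature $\beta<1/\sigma$, we show that infinite-dimensional classes can be sampled at their noiseless rates. For the unit ball of any bounded kernel and any sequence of action sets, the output regret is $O(\log^3T)$, although learning the target costs $\sqrt T$ in the worst case. For $s$-Hölder rewards on $[0,1]^d$, it is bounded when $s>d/2$ and is $\widetilde\Theta(T^{1-2s/d})$ otherwise. For $\beta>1/\sigma$, the regression rates $\sqrt T$ and $T^{d/(2s+d)}$ are unavoidable. The algorithm uses the observation noise as its random seed, which reduces the cost of estimation error from second order to fourth order.

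## 1 Introduction

A generative model that is tuned online produces an output, has it scored by a noisy evaluator, and updates itself. Its goal is to draw from the tilted law $\pi(da)\propto e^{\beta f(a)}\mu(da)$, where $\mu$ is a base measure and the reward $f$ is unknown.

Pedramfar and Ravanbakhsh [1] call this problem *tilted sampling*. They show that its regret is controlled by squared confidence widths, whereas the regret of optimization is controlled by the widths themselves. This gives logarithmic regret in finite-dimensional models. In infinite-dimensional models, squared errors still add up to a power of $T$.

Their regret measures how well the learner *knows* $\pi$. We ask whether a learner has to know $\pi$ in order to sample from it.

**Output regret.** We compare the joint law of the outputs with the law of independent draws from the target. This criterion sees bias, repetition and every dependence between rounds. The learner has no hidden evaluations: each action that it scores is an output.

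**Fourth-order uncertainty.** A plug-in sampler has two sources of randomness: the noise in its estimate and the seed that it uses to sample. We use the first as the second. One draw then consumes, on average, a precision matrix of about $\beta^2\operatorname{Cov}(\phi)$, where $\phi$ is the feature map. One reward supplies $\sigma^{-2}\mathbb E[\phi\phi^\top]$. When $\beta\sigma<1$, supply exceeds demand in every direction, whatever the dimension. The first-order error of the estimate then cancels from the law of the output, and only its fourth power enters the KL divergence.

**Algorithms and contributions.**

- We introduce Noise-Recycling Sampling (NRS) and bound its output regret by the cumulative fourth-power error of any regression rule (Theorem 1).
- We obtain a dimension-free oracle inequality for arbitrary bounded rewards, Hilbert-space features and time-varying action sets (Theorem 2). It has no eluder dimension, covering number or information gain, and it does not need any action to be repeated.
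- We show that this inequality is optimal up to logarithms even among learners that see exact rewards, and that it fails polynomially when $\beta\sigma>1$ (Theorem 3).
- We determine the minimax exponents for kernel and Hölder classes (Table 1). For $s>d/2$, the entire infinite future of the output sequence converges in total variation to an i.i.d. sample from $\pi$.

| Reward class | Regret of [1], any $\beta\sigma>0$ | Output regret, $\beta\sigma>1$ | Output regret, $0\le\beta\sigma<1$ |
|---|---|---|---|
| Unit ball of a bounded kernel | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $O(\log^3T)$ |
| Hölder, $s>d/2$ | $\Theta(T^{d/(2s+d)})$ | $\Theta(T^{d/(2s+d)})$ | $\Theta(1)$ |
| Hölder, $s\le d/2$ | $\Theta(T^{d/(2s+d)})$ | $\Theta(T^{d/(2s+d)})$ | $\widetilde\Theta(T^{1-2s/d})$ |

**Table 1: Learning vs. sampling.** Minimax rates at fixed $\beta$ and $\sigma$. The last column includes exact rewards, $\sigma=0$. The first row is a worst case over kernels and base measures.

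## 2 Problem Setup and Output Regret

Let $\mathcal A$ be a standard Borel space and let $f:\mathcal A\to[-1,1]$ be an unknown measurable function. An arbitrary sequence of base probability measures $\mu_1,\mu_2,\dots$ is fixed in advance, and $\mu_t$ is revealed at the start of round $t$. This covers the conditioned measures $\mu(\cdot\mid\mathcal A_t)$ of [1], and also contexts such as prompts.

The learner chooses $A_t$ using its history and private randomness. It observes
$$Y_t=f(A_t)+\sigma\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. It knows $\beta$ and $\sigma$.

Write $S_{\beta,t}(g)(da)\propto e^{\beta g(a)}\mu_t(da)$ and $\pi_t=S_{\beta,t}(f)$. The norm of $L_q(\mu_t)$ is $\|\cdot\|_{q,t}$. Unless stated otherwise, $c$ is a positive constant that depends only on $\beta$ and $\sigma$ and may change between occurrences.

**Two notions of regret.** In [1], the learner picks a function $g_t$, draws $A_t\sim S_{\beta,t}(g_t)$, and is charged
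$$\mathrm{SRegret}(T)=\frac1\beta\sum_{t=1}^TD_{\rm KL}\big(S_{\beta,t}(g_t)\,\|\,\pi_t\big).$$
Let $Q_T$ be the law of $(A_1,\dots,A_T)$. We define
$$\mathrm{ORegret}(T)=\frac1\beta D_{\rm KL}\big(Q_T\,\|\,\pi_1\otimes\cdots\otimes\pi_T\big).$$

For any $\sigma$-fields $\mathcal G_t\supseteq\sigma(A_1,\dots,A_{t-1})$, the chain rule and convexity give
$$\beta\,\mathrm{ORegret}(T)\le\sum_{t=1}^T\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(A_t\mid\mathcal G_t)\,\|\,\pi_t\big).\tag{1}$$
Equality holds when $\mathcal G_t$ contains only the past actions. Putting the whole history and $g_t$ into $\mathcal G_t$ shows that $\mathrm{ORegret}\le\mathbb E[\mathrm{SRegret}]$.

**Regularized-value interpretation.** Output regret is exactly the suboptimality of $Q_T$ for the objective
$$Q\mapsto\mathbb E_Q\Big[\sum_tf(A_t)\Big]-\frac1\beta D_{\rm KL}(Q\,\|\,\mu_1\otimes\cdots\otimes\mu_T).$$
This is the usual KL-regularized objective, applied to everything that the learner delivers.

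## 3 Noise-Recycling Sampling

### 3.1 Brownian Races

Let $p$ be a positive distribution on a finite set, whose elements are the leaves of a binary tree. Identify each node with the leaves below it. For a node $n$ with children $n_0,n_1$, and a scalar or vector function $\psi$, put
$$\Delta_n\psi=\mathbb E_p[\psi\mid n_1]-\mathbb E_p[\psi\mid n_0].$$

The *race with drift $u$* starts at the root. At node $n$, it runs a unit-variance Brownian motion with drift $\Delta_nu$, started at $p(n_1)/p(n)$. When the motion hits $i\in\{0,1\}$, the race moves to $n_i$. It ends at a time $\tau$ in a leaf $X$. If $n(s)$ is the node occupied at time $s$, define
$$V_s(\psi)=\int_0^{s\wedge\tau}(\Delta_{n(s')}\psi)(\Delta_{n(s')}\psi)^\top ds',\qquad V(\psi)=V_\tau(\psi).$$

Fix a stopping time $\zeta$. Let $\mathbb P_u$ be the law of the race whose drift is $u$ until $\zeta$ and zero afterwards.

**Lemma 1.** *Let $|u|\le b$, and let $u'$ be arbitrary. Put $\bar u=u-\mathbb E_pu$ and $\mathsf e=\mathbb E_pu^4+\mathbb P_0(\zeta<\tau)$.*

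*(i) Under $\mathbb P_0$, we have $X\sim p$ and $\mathbb E_0V(\psi)=\operatorname{Cov}_p(\psi)$. If $\|\psi\|^2\le2$, then $\mathbb P_0(\operatorname{tr}V(\psi)\ge4m)\le2^{-m}$ for every integer $m\ge1$.*

*(ii) Under $\mathbb P_u$, the density of $X$ with respect to $p$ is $1+\bar u+\omega$, where $\mathbb E_p\omega^2\le c_b\mathsf e$.*

*(iii) $k:=D_{\rm KL}(\mathbb P_{u'}\|\mathbb P_u)=\frac12\mathbb E_{u'}V_\zeta(u'-u)$.*

*(iv) For every $[0,1]$-valued function $Z$ of the race and every $\delta\in(0,1]$,*
$$|\mathbb E_{u'}Z-\mathbb E_0Z|\le\delta\,\mathbb E_0Z+c_{b,\delta}(\mathsf e+k).$$

Part (ii) says that a single race performs the tilt by $u$ correctly to first order. Part (i) will give its cost.

### 3.2 The Reserve

The learner does not know the drift that it needs. It generates the Brownian motions from a *reserve*: a vector $R\sim N(\Lambda\vartheta,\Lambda)$, where the precision $\Lambda$ is known and the parameter $\vartheta$ is unknown.

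**Lemma 2.** *Let $b>0$ and $bvv^\top\prec\Lambda$. From $R$ and independent randomness, without knowing $\vartheta$, one can generate a Brownian motion $(W_s)_{s\le b}$ with drift $\langle v,\vartheta\rangle$ that has the following property. For every stopping time $\varsigma\le b$ of $W$, given $(W_s)_{s\le\varsigma}$,*
$$R-vW_\varsigma\sim N\big((\Lambda-\varsigma vv^\top)\vartheta,\ \Lambda-\varsigma vv^\top\big).$$

Thus running for time $\varsigma$ withdraws precision $\varsigma vv^\top$ and leaves a reserve with the same parameter. See Appendix B for the proofs of both lemmas.

### 3.3 Algorithm

Assume $0<\beta\sigma<1$ and $T\ge3$. The inputs are a measurable map $\phi$ from $\mathcal A$ to the unit ball of a separable Hilbert space, an initial guess $\theta_0$ in that space, and a regression rule. Set
$$\ell=\lceil\log_2T\rceil,\qquad\alpha=\frac{1-\beta\sigma}2,\qquad\kappa=\frac\beta{1-\alpha}<\frac1\sigma.$$
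Fix $\delta\in(0,1/4]$ with $(1+\delta)\kappa\sigma\le1-\delta$, and set
$$\eta=\frac{\delta\sigma^2}{16\ell},\qquad\lambda=\frac{3\log T}\eta.$$

**Rounding.** In round $t$, the learner replaces $\phi$ by a map $\phi_t$, determined by $\mu_t$, with finitely many values in the unit ball. It satisfies $\|\phi_t-\phi\|\le T^{-2}$ outside a set of $\mu_t$-measure at most $T^{-2}$, and it vanishes on that set. Such a map exists by separability. Its level sets of positive measure are the *cells*.

All computations take place in the finite-dimensional span of $\theta_0$ and the values of $\phi_1,\dots,\phi_T$. A coordinate of the initial reserve can be generated when it is first needed.

The regression rule maps the training pairs received before round $t$ to a function $\hat f_t:\mathcal A\to[-1,1]$ that is constant on the cells.

> **Algorithm 1: Noise-Recycling Sampling (NRS).** Start with $\Lambda_1=\lambda I$ and $R_1\sim N(\lambda\theta_0,\lambda I)$. In round $t$, compute
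> $$p_t=S_{\beta,t}(\hat f_t),\qquad\Gamma_t=Te^{-\eta\Lambda_t},\qquad\rho_t=\phi_t^\top\Gamma_t\phi_t,$$
> $$\mathcal U_t=\{\rho_t\le1\},\qquad\psi_t=\phi_t\mathbf 1_{\mathcal U_t}.$$
>
> **Training round, with probability $\alpha$.** Draw $A_t\sim p_t$. With probability $e^{-2\beta}\frac{d\mu_t}{dp_t}(A_t)$, give $(A_t,Y_t)$ to the regression rule. Leave the reserve unchanged.
>
> **Race round, otherwise.**
> 1. Run a race on the cells, with base distribution $p_t$ and drift
> $$u_t'=\kappa\big(\langle\theta_t,\phi_t\rangle-\hat f_t\big)\mathbf 1_{\mathcal U_t},$$
> where $\theta_t$ is the unknown parameter of the reserve. At node $n$, use Lemma 2 with $v=\kappa\Delta_n\psi_t$ and add the known part of the drift.
> 2. Switch off the drift at the first time $\zeta$ at which $\operatorname{tr}\big((I+\Gamma_t)V_\zeta(\psi_t)\big)=8\ell$.
> 3. Draw $A_t$ from $\mu_t$ conditioned on the winning cell.
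> 4. Add $\sigma^{-2}Y_t\phi_t(A_t)$ to what remains of $R_t$. Set $\Lambda_{t+1}=\Lambda_t-M_t+N_t$, where
> $$M_t=\kappa^2V_\zeta(\psi_t),\qquad N_t=\sigma^{-2}\phi_t(A_t)\phi_t(A_t)^\top.$$

The initial reserve is artificial: its parameter is the guess $\theta_0$. Actions outside $\mathcal U_t$ point in directions where the reserve is low. They continue to make deposits, but their features are left out of the withdrawals.

Let $o_t$ indicate that a training pair is produced in round $t$. Given the whole past, $o_t=1$ has probability $\nu=\alpha e^{-2\beta}$, and on that event $A_t\sim\mu_t$. Hence the triples $(o_t,o_tA_t,o_t\xi_t)$ are independent across rounds, and the training actions are independent of their noise.

### 3.4 Output Regret Decomposition

**Theorem 1 (Fourth-order decomposition).** *NRS is well defined. For every $\theta$ with $\|\theta\|\le T$ and $\epsilon:=\|f-\langle\theta,\phi\rangle\|_\infty\le1$,*
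$$\mathrm{ORegret}(T)\le c\,\ell\left(\sum_{t=1}^T\mathbb E\|\hat f_t-f\|_{4,t}^4+\ell^2\|\theta-\theta_0\|^2+T\epsilon^2+\frac1T\right).$$

The proof uses two potentials. The first charges the bias of the reserve to $\lambda\|\theta-\theta_0\|^2$ and $T\epsilon^2$. The second, $\operatorname{tr}\Gamma_t$, shows that the reserve never runs out and that few outputs fall outside $\mathcal U_t$. See Appendix C.

## 4 General Regret Guarantees

### 4.1 Regression with Fourth-Power Loss

For $j=1,\dots,\ell$, run stochastic gradient descent from $w_{j,1}=\theta_0$:
$$w_{j,t+1}=w_{j,t}+\gamma_jo_t\big(Y_t-\langle w_{j,t},\phi_t(A_t)\rangle\big)\phi_t(A_t),\qquad\gamma_j=\frac{4^{-j}}{2+8\sigma^2\log T}.$$
Let $\mathcal I_j(a)$ be the interval with center $\langle w_{j,t},\phi_t(a)\rangle$ and radius $2^{1-j}$, and let $\mathcal I_0(a)=[-1,1]$. Define $\hat f_t(a)$ by projecting the point $0$ onto $\mathcal I_\ell(a),\mathcal I_{\ell-1}(a),\dots,\mathcal I_0(a)$, in this order.

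**Proposition 1.** *For $\theta$ and $\epsilon$ as in Theorem 1,*
$$\sum_{t=1}^T\mathbb E\|\hat f_t-f\|_{4,t}^4\le c\big(\ell^2\|\theta-\theta_0\|^2+T\epsilon^2+1/T\big).$$

See Appendix D for the proof. Substituting this into Theorem 1 gives our main result.

**Theorem 2 (Dimension-free output regret).** *Let $0<\beta\sigma<1$ and $T\ge3$, and run NRS with the regression rule above. For every sequence of base measures, every $f:\mathcal A\to[-1,1]$, and every $\theta$ with $\|\theta\|\le T$ and $\|f-\langle\theta,\phi\rangle\|_\infty\le1$,*
$$\mathrm{ORegret}(T)\le c\log^3T\left(\|\theta-\theta_0\|^2+T\|f-\langle\theta,\phi\rangle\|_\infty^2+\frac1T\right).$$

The learner needs neither $\|\theta-\theta_0\|$ nor the approximation error. If each output can be scored $m$ times, averaging the scores turns the condition into $m>\beta^2\sigma^2$.

### 4.2 Lower Bounds

Let $\mu_t=\mu$, and partition $\mathcal A$ into $K\ge2$ blocks of mass $1/K$. Let $b_j$ be a function supported on block $j$. Assume that its law under $\mu$, conditioned on that block, is a fixed symmetric law on $[-1,1]$ with variance $v>0$. For $0<\varrho\le1$ and $z\in\{\pm1\}^K$, put
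$$f_z=\varrho\sum_jz_jb_j.$$

**Theorem 3.** *The following bounds hold for every learner, on average over uniform $z$. Here $c$ may also depend on the law of $b_j$.*

*(i) For every $\sigma\ge0$, we have $\mathrm{ORegret}(T)\ge\varrho^2\min\{K,T\}/c$.*

*(ii) If $\beta\sigma>1$ and $\varrho^2=K/T\le1/c$, then $\mathrm{ORegret}(T)\ge K/c-c\log T$.*

*(iii) If $\sigma>0$ and $\varrho^2=K/T$, then $\mathbb E[\mathrm{SRegret}(T)]\ge K/c$.*

See Appendix E for the proof.

Take the actions $\pm e_1,\dots,\pm e_K$ with $\mu$ uniform and $b_j(a)=\langle e_j,a\rangle$. For $\phi(a)=a$, the parameter has norm $\varrho\sqrt K$. With $K=\lceil B^2\rceil+1$ and $\varrho=B/\sqrt K$, part (i) gives regret of order $\min\{B^2,T\}$ at norm $B$. With $\phi=0$, $K=T$ and $\varrho=\epsilon$, it gives order $T\epsilon^2$. Both main terms of Theorem 2 are therefore necessary, even with exact rewards.

### 4.3 Kernel and Hölder Classes

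Let $r=\lceil s\rceil-1$. The Hölder class consists of the functions on $[0,1]^d$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $1$. Its base measure is uniform. The kernel class is the unit ball of a separable reproducing kernel Hilbert space whose kernel is measurable and bounded by $1$.

**Corollary 1.** *The minimax rates are those of Table 1, with constants that may also depend on $s$ and $d$. Moreover, for the Hölder class with $s>d/2$ and $\beta\sigma<1$, a single learner that is not given a horizon satisfies, for all $n\ge2$,*
$$D_{\rm KL}\big(\mathrm{Law}(A_n,A_{n+1},\dots)\,\big\|\,\pi^{\otimes\mathbb N}\big)\le c\,n^{-\frac{2s-d}{2s+d}}\log^4n.$$

See Appendix F for the proof. After a burn-in, no test of the outputs can tell them from independent draws from $\pi$ with more than vanishing advantage, however many outputs it reads.

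## 5 Limitations and Future Directions

Output regret is the right criterion when the user sees the samples but not the learner's noisy scores. Our results do not improve the regret of [1] on these classes, and Theorem 3(iii) shows that this is impossible.

We assume Gaussian noise of known variance, base measures that do not react to the learner, and exact computation. We treat only the reverse KL divergence. We do not determine the rates at $\beta\sigma=1$, or for general classes that Hilbert-space features approximate poorly.

The constants grow as $\beta\sigma\uparrow1$ and are exponential in $\beta$. Exponential dependence on $\beta$ is necessary for any dimension-free bound, even with exact rewards (Remark 1 in Appendix E).

## A Related Works

**Tilted sampling and KL-regularized bandits.** The closest work is [1], whose squared-width decompositions extend those of [2, 3]. For $K$ arms, Ji et al. [4] prove upper and lower bounds of order $\beta K$ up to logarithms. Wang et al. [5] remove the eluder dimension for greedy sampling. These results evaluate the sampling distribution given the learner's data, so Theorem 3(iii) applies to their criterion. The paper [2] also considers empirical action frequencies, and averaging over the policy's randomness with the reward noise held fixed. Averaging over the reward noise is what permits our rates.

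**Sampling with noisy energies.** Penalty and pseudo-marginal methods [6, 7, 8] correct a Markov chain for noise and produce dependent samples. Bernoulli races [9] and rejection samplers with stochastic queries [10] produce accurate samples using evaluations that are not outputs. Mendo [11] bounds the cost of a Bernoulli factory from below by a ratio of Fisher informations. This is the scalar form of the comparison behind our condition $\beta\sigma<1$.

**Equivalence of experiments.** Regression and density estimation are asymptotically equivalent to white noise in one dimension when $s>1/2$ [12, 13], and this fails at $s=1/2$ [14]. The boundary $s=d/2$ in Table 1 is analogous. Those reductions are offline. Ours is causal, must output its own design points, and is quantitative on both sides of the boundary.

**Techniques.** Each node of a race is a sequential probability ratio test [15]. Without drift, the race is a Skorokhod-type martingale embedding in the spirit of [16, 17]. Lemma 2 is a continuous-time form of Gaussian data splitting [18]. The trace-exponential potential follows [19]. Proposition 1 combines the gradient-descent bound of [20] with the interval form of Lepski's method [21].

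## B Proofs of Lemmas 1 and 2

We use Girsanov's theorem, Pinsker's inequality and the following standard facts.

- *Donsker–Varadhan:* $\mathbb E_QG\le D_{\rm KL}(Q\|P)+\log\mathbb E_Pe^G$.
- *Burkholder–Davis–Gundy:* a bounded continuous martingale with $m_0=0$ satisfies $\mathbb E\langle m\rangle_\infty^2\le C\,\mathbb Em_\infty^4$ for a universal $C$.
- *Golden–Thompson:* $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.
- *Bretagnolle–Huber:* $P(E)+Q(E^c)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$.

**Proof of Lemma 1.** (i) A driftless Brownian motion started at $q$ exits $[0,1]$ at $1$ with probability $q$. Hence $X\sim p$.

Let $y_s$ be the current position of the motion, and let $m_s(\psi)$ be the $\mathbb P_0$-conditional expectation of $\psi(X)$ given the path up to time $s$. At node $n$,
$$m_s(\psi)=(1-y_s)\mathbb E_p[\psi\mid n_0]+y_s\mathbb E_p[\psi\mid n_1].$$
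This is a bounded continuous martingale with quadratic variation $V_s(\psi)$. Hence $\mathbb E_0V(\psi)=\operatorname{Cov}_p(\psi)$.

If $\|\psi\|^2\le2$, the expected increase of $\operatorname{tr}V_s(\psi)$ after any stopping time is at most $2$. By Markov's inequality, each further increase by $4$ has conditional probability at most $1/2$. This gives the tail bound.

(ii) By Girsanov's theorem,
$$L:=\frac{d\mathbb P_u}{d\mathbb P_0}=\exp\big(m_\zeta(\bar u)-\tfrac12V_\zeta(u)\big)\le e^{2b}.$$
On $\{\zeta\ge\tau\}$ we have $m_\zeta(\bar u)=\bar u(X)$, and therefore
$$|L-1-\bar u(X)|\le\tfrac12e^{2b}\big(\bar u(X)^2+V(u)\big).$$
On $\{\zeta<\tau\}$ the left side is at most $c_b$. Burkholder–Davis–Gundy gives $\mathbb E_0V(u)^2\le C\,\mathbb E_p\bar u^4$. Thus
$$\mathbb E_0\big(L-1-\bar u(X)\big)^2\le c_b\mathsf e.\tag{2}$$
The density of $X$ is $\mathbb E_0[L\mid X]$, so (ii) follows from Jensen's inequality.

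(iii) Under $\mathbb P_{u'}$, the log-likelihood ratio is $\frac12V_\zeta(u'-u)$ plus a stochastic integral. The integral has mean zero, because its integrand is bounded and $\tau$ has finite mean.

(iv) Put $\delta'=\delta/3$. We have
$$(|L-1|-\delta')_+\le c_\delta\big(\bar u(X)^4+(L-1-\bar u(X))^2\big).$$
With (2), this gives $|\mathbb E_uZ-\mathbb E_0Z|\le\delta'\mathbb E_0Z+c_{b,\delta}\mathsf e$.

Next, $\log\mathbb E_ue^{\pm\delta'Z}\le(\pm\delta'+\delta'^2)\mathbb E_uZ$. Donsker–Varadhan then gives $|\mathbb E_{u'}Z-\mathbb E_uZ|\le\delta'\mathbb E_uZ+k/\delta'$. Combining the two bounds proves (iv). ∎

**Proof of Lemma 2.** Let $W_b$ be $bv^\top\Lambda^{-1}R$ plus an independent centered Gaussian of variance $b-b^2v^\top\Lambda^{-1}v$. Then $W_b\sim N(b\langle v,\vartheta\rangle,b)$ and $\operatorname{Cov}(R,W_b)=bv$. So $R-vW_b$ is independent of $W_b$, with law
$$N\big((\Lambda-bvv^\top)\vartheta,\ \Lambda-bvv^\top\big).$$

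Join $0$ to $W_b$ by an independent Brownian bridge. The result is a Brownian motion with drift $\langle v,\vartheta\rangle$, independent of $R-vW_b$. By the strong Markov property, given the stopped path, $W_b-W_\varsigma$ is Gaussian with mean $(b-\varsigma)\langle v,\vartheta\rangle$ and variance $b-\varsigma$. Adding $v(W_b-W_\varsigma)$ to $R-vW_b$ proves the claim. ∎

## C Proof of Theorem 1

Write
$$B=\|\theta-\theta_0\|,\qquad h_t=f-\hat f_t,\qquad r_t=f-\langle\theta,\phi_t\rangle,\qquad\mathcal E=T\epsilon^2+1/T.$$
Outside the exceptional set of the rounding, and in particular wherever $\phi_t\ne0$, we have $|r_t|\le\epsilon+1/T$. Everywhere, $|r_t|\le2$. Hence
$$\sum_t\|r_t\|_{2,t}^2\le c\,\mathcal E.\tag{3}$$
Project $\theta$ onto the finite-dimensional space of Section 3.3. This preserves $r_t$ and does not increase $B$. The density ratios between $p_t$, $\pi_t$ and $\mu_t$ are bounded above and below by constants.

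**Step 1: The reserve never runs out.** Let $\Psi_t=\operatorname{tr}\Gamma_t$. In a race round, the definition of $\zeta$ gives
$$\operatorname{tr}M_t+\operatorname{tr}(\Gamma_tM_t)\le8\kappa^2\ell<8\ell/\sigma^2.\tag{4}$$
Thus $2\eta\|M_t\|\le\delta$, and also $2\eta\|N_t\|\le\delta$.

Use $e^H\preceq I+H+H^2$ for $\|H\|\le1$, together with $(M-N)^2\preceq2M^2+2N^2$. This gives
$$e^{\eta(M_t-N_t)}\preceq I+\eta(1+\delta)M_t-\eta(1-\delta)N_t.$$
By Golden–Thompson,
$$\Psi_{t+1}-\Psi_t\le\eta\big[(1+\delta)\operatorname{tr}(\Gamma_tM_t)-(1-\delta)\sigma^{-2}\rho_t(A_t)\big]\le\delta.\tag{5}$$
In a training round, $\Psi_t$ is unchanged.

Let $\lambda_i$ be the eigenvalues of $\Lambda_t$. The matrix $\Lambda_t-\lambda I$ is dominated by the sum of the deposits $N_s$, so $\sum_i(\lambda_i-\lambda)_+\le T/\sigma^2$. Since $e^{-\eta\lambda}=T^{-3}$, convexity gives
$$e^{-\eta\lambda_i}-T^{-3}\ge-\eta T^{-3}(\lambda_i-\lambda)_+.$$
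Sum this over all $i$, and then over all $i$ except that of the smallest eigenvalue. For $t\le T+1$ we obtain
$$\Psi_t-\Psi_1\ge-\frac\eta{\sigma^2T},\qquad\Psi_t-\Psi_1\ge T\big(e^{-\eta\lambda_{\min}(\Lambda_t)}-T^{-3}\big)-\frac\eta{\sigma^2T}.\tag{6}$$

By (5), $\Psi_t-\Psi_1\le\delta T$. Hence $e^{-\eta\lambda_{\min}(\Lambda_t)}\le\delta+T^{-3}+T^{-2}<1/2$, and so
$$\lambda_{\min}(\Lambda_t)\ge\frac{\log2}\eta>\frac{8\ell}{\sigma^2}.$$

At a node with $v\ne0$, apply Lemma 2 with $b$ equal to the time that would remain until $\zeta$ if the race stayed at that node. By (4), its hypothesis holds. At a node with $v=0$, the drift is known and nothing is withdrawn. By induction on $t$, the algorithm is well defined.

**Step 2: The bias of the reserve.** Let $\mathcal G_t$ be generated by the round types, race paths, actions and training pairs before round $t$. It contains neither the rewards of race rounds nor the unused parts of the Brownian motions. The objects $\Lambda_t$, $p_t$ and $\mathcal U_t$ are $\mathcal G_t$-measurable.

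We claim that, given $\mathcal G_t$,
$$R_t\sim N(\Lambda_t\theta_t,\Lambda_t)$$
for a $\mathcal G_t$-measurable $\theta_t$, with $\theta_1=\theta_0$.

A training round does not involve the reserve. In a race round, Lemma 2, applied node by node, shows that the race has conditional law $\mathbb P_{u_t'}$. It also shows that, given the path, the remaining reserve has precision $\Lambda_t-M_t$ and parameter $\theta_t$. The deposit carries fresh Gaussian noise of covariance $N_t$. So the claim persists, with
$$\Lambda_{t+1}\theta_{t+1}=(\Lambda_t-M_t)\theta_t+\sigma^{-2}f(A_t)\phi_t(A_t).$$

Put $d_t=\theta_t-\theta$ and $\Xi_t=d_t^\top\Lambda_td_t$, so that $\Xi_1=\lambda B^2$. In a race round, write $x=\phi_t(A_t)$ and $\Lambda'=\Lambda_t-M_t\succ0$. Then $\Lambda_{t+1}d_{t+1}=\Lambda'd_t+\sigma^{-2}r_t(A_t)x$. Therefore
$$\Xi_{t+1}=\max_w\Big\{2w^\top\Lambda'd_t-w^\top\Lambda'w+\sigma^{-2}\big(2r_t(A_t)\langle w,x\rangle-\langle w,x\rangle^2\big)\Big\}.$$
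Maximizing the two parts separately, and noting that the second vanishes when $x=0$, gives
$$\Xi_{t+1}\le\Xi_t-d_t^\top M_td_t+\sigma^{-2}(\epsilon+1/T)^2.\tag{7}$$

Define the reference drift
$$u_t=\kappa\big(\langle\theta,\phi_t\rangle-\hat f_t\big)\mathbf 1_{\mathcal U_t}=\kappa(h_t-r_t)\mathbf 1_{\mathcal U_t}.$$
It satisfies $|u_t|\le4\kappa$, and $V_\zeta(u_t'-u_t)=d_t^\top M_td_t$. Let $k_t=D_{\rm KL}(\mathbb P_{u_t'}\|\mathbb P_{u_t})$.

Each round is a race round with probability $1-\alpha$, independently of $\mathcal G_t$. Summing (7) and using Lemma 1(iii) gives
$$\sum_t\mathbb Ek_t\le c(\lambda B^2+\mathcal E)\le c(\ell^2B^2+\mathcal E).\tag{8}$$

Let $\mathsf e_t$ be the quantity $\mathsf e$ of Lemma 1 for $u_t$. The stacked function $(\psi_t,\Gamma_t^{1/2}\psi_t)$ has squared norm at most $2$. By Lemma 1(i), $\mathbb P_0(\zeta<\tau)\le2^{-2\ell}\le T^{-2}$. Hence
$$\mathsf e_t\le c\big(\|h_t\|_{4,t}^4+\|r_t\|_{2,t}^2\big)+T^{-2}.\tag{9}$$

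**Step 3: Few outputs fall outside $\mathcal U_t$.** Condition on $\mathcal G_t$ and on a race round, and put $G=\mathbb E_{p_t}[\rho_t\mathbf 1_{\mathcal U_t}]$.

The variable $Z=\operatorname{tr}(\Gamma_tV_\zeta(\psi_t))$ lies in $[0,8\ell]$. By Lemma 1(i),
$$\mathbb E_0Z\le\operatorname{tr}\big(\Gamma_t\operatorname{Cov}_{p_t}(\psi_t)\big)\le G.$$
Apply Lemma 1(iv) to $Z/(8\ell)$ and to $\min\{\rho_t(X),1\}$:
$$\mathbb E_{u_t'}Z\le(1+\delta)G+c\ell(\mathsf e_t+k_t),$$
$$\mathbb E_{u_t'}\rho_t(X)\ge(1-\delta)\big(G+p_t(\mathcal U_t^c)\big)-c(\mathsf e_t+k_t).$$

Insert these bounds into (5), where $\operatorname{tr}(\Gamma_tM_t)=\kappa^2Z$. The total coefficient of $G$ is
$$(1+\delta)^2\kappa^2-(1-\delta)^2\sigma^{-2}\le0.$$
This is where $\beta\sigma<1$ is essential. We obtain
$$\eta^{-1}\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal G_t]\le-c^{-1}p_t(\mathcal U_t^c)+c\ell(\mathsf e_t+k_t).$$
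Summing over $t$ and using the first bound in (6) gives
$$\sum_t\mathbb E\,p_t(\mathcal U_t^c)\le\frac cT+c\ell\sum_t\mathbb E(\mathsf e_t+k_t).\tag{10}$$

**Step 4: The law of one output.** Given $\mathcal G_t$, the law of $A_t$ is $q_t'=\alpha p_t+(1-\alpha)\tilde q_t'$, where $\tilde q_t'$ is the law produced by the race with drift $u_t'$. Define $q_t$ in the same way from $u_t$. Data processing gives $D_{\rm KL}(q_t'\|q_t)\le k_t$. Donsker–Varadhan with the function $\log(dq_t/d\pi_t)$ then gives
$$D_{\rm KL}(q_t'\|\pi_t)\le2k_t+\chi^2(q_t\|\pi_t).$$

Let a bar denote centering under $p_t$. Within each cell, $p_t$ and $\mu_t$ have the same conditional law. Lemma 1(ii) and a Taylor expansion therefore give
$$\frac{dq_t}{dp_t}=1+(1-\alpha)(\bar u_t+\omega_t),\qquad\frac{d\pi_t}{dp_t}=1+\beta\bar h_t+O\big(h_t^2+\mathbb E_{p_t}h_t^2\big),$$
with $\mathbb E_{p_t}\omega_t^2\le c\,\mathsf e_t$.

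Since $(1-\alpha)\kappa=\beta$, the first-order terms nearly cancel:
$$(1-\alpha)u_t-\beta h_t=-\beta\big(r_t\mathbf 1_{\mathcal U_t}+h_t\mathbf 1_{\mathcal U_t^c}\big).$$
It follows that
$$\chi^2(q_t\|\pi_t)\le c\big(\|h_t\|_{4,t}^4+\|r_t\|_{2,t}^2+p_t(\mathcal U_t^c)+\mathsf e_t\big).$$
Sum over $t$ and apply (1), (3), (8), (9) and (10). ∎

## D Proof of Proposition 1

Keep $B$, $r_t$ and $\mathcal E$ from Appendix C. Consider one gradient recursion with step $\gamma\le1/2$. Write $w_t=\bar w_t+\tilde w_t$, where $\bar w_t$ follows the same recursion with $Y_t$ replaced by $f(A_t)$. Let $\mathsf b_t=\langle\bar w_t,\phi_t\rangle-f$.

**Bias.** When $o_t=1$, evaluate $\mathsf b_t$ and $r_t$ at $A_t$. Then
$$\|\bar w_{t+1}-\theta\|^2-\|\bar w_t-\theta\|^2\le-2\gamma\mathsf b_t(\mathsf b_t+r_t)+\gamma^2\mathsf b_t^2\le-\gamma\mathsf b_t^2+2\gamma r_t^2.$$
Sum over $t$, take expectations and use (3):
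$$\sum_t\mathbb E\|\mathsf b_t\|_{2,t}^2\le\frac{B^2}{\nu\gamma}+c\,\mathcal E.\tag{11}$$

**Noise.** Given all training times and actions, $\tilde w_t$ is a centered Gaussian. Its covariance starts at zero. An update with feature $x$ maps it by
$$\Sigma\mapsto(I-\gamma xx^\top)\Sigma(I-\gamma xx^\top)+\gamma^2\sigma^2xx^\top.$$
Since $(1-y)^2+y\le1$ on $[0,1]$, induction gives
$$\Sigma\preceq\gamma\sigma^2I.\tag{12}$$
For $\gamma=\gamma_j$ and fixed $a$ and $t$, it follows that $|\langle\tilde w_{j,t},\phi_t(a)\rangle|\le2^{-j}$ except with probability $2T^{-4}$.

**Combining the scales.** Suppose that this noise bound holds for all $j$. Let $j^*$ be the smallest $j\ge1$ with $|\mathsf b_{j,t}(a)|>2^{-j}$, or $\ell+1$ if there is none. Then $f(a)\in\mathcal I_j(a)$ for every $j<j^*$.

After the projection onto $\mathcal I_{j^*-1}(a)$, the error is at most $8\cdot2^{-j^*}$. The later projections are onto intervals containing $f(a)$, so they do not increase it. Hence
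$$|\hat f_t(a)-f(a)|^4\le8^4\Big(\sum_{j=1}^\ell4^{-j}\mathsf b_{j,t}(a)^2+T^{-4}\Big).$$
If the noise bound fails, the left side is at most $16$.

Integrate over $a\sim\mu_t$, sum over $t$, and apply (11). Since $4^{-j}/\gamma_j\le c\ell$ and $\sum_j4^{-j}\le1$, the total is at most $c(\ell^2B^2+\mathcal E)$. ∎

## E Proof of Theorem 3

Let $\pi_z$ be the target for $f_z$. By symmetry, it gives each block mass $1/K$, and its restriction to block $j$ depends only on $z_j$. The two possible restrictions are at $L_1$ distance
$$\frac1K\cdot\frac{\mathbb E|e^{\beta\varrho b}-e^{-\beta\varrho b}|}{\mathbb Ee^{\beta\varrho b}}\ge\frac\varrho{cK},\tag{13}$$
where $b$ has the common conditional law of the $b_j$.

**(i)** Fix $t\le K/2+1$, so that at least $K/2$ blocks are unvisited before round $t$. Let $z'$ be obtained from $z$ by flipping the signs of all unvisited blocks.

Couple the runs under $z$ and $z'$ using the same noise and private randomness. They coincide up to and including $A_t$. So the flip preserves the joint law of the signs and the past actions, and it preserves the conditional law $q$ of $A_t$.

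By Pinsker's inequality, the triangle inequality and (13),
$$D_{\rm KL}(q\|\pi_z)+D_{\rm KL}(q\|\pi_{z'})\ge d_{\rm TV}(\pi_z,\pi_{z'})^2\ge\varrho^2/c.$$
Sum over these rounds, using the equality case of (1).

**(ii)** Fix $v'$ with $v<v'<\beta^2\sigma^2v$, and let $\Phi$ be the standard normal distribution function. Define
$$D_j=\varrho\sum_tb_j(A_t),\qquad W_j=\varrho^2\sum_tb_j(A_t)^2,\qquad E_j=\{z_jD_j>0,\ W_j\le v'\}.$$
We show that $E_j$ is more likely under the target than under any learner.

*Under the learner.* Fix all signs except $z_j$, and put $x_t=\varrho b_j(A_t)$. Stop the interaction just before the first reward that would make $\sum_tx_t^2$ exceed $v'$, or after round $T$. Append one observation with law $N(z_jx,\sigma^2)$, choosing $x$ so that the sum of squares is exactly $v'$.

The statistic $U=\sum x_tY_t$, including the appended term, has law $N(z_jv',\sigma^2v')$. Indeed, its noise part is a martingale with conditionally Gaussian increments and constant total conditional variance. The likelihood ratio between the two values of $z_j$ is $e^{2U/\sigma^2}$.

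By the Neyman–Pearson lemma, no test identifies a uniform $z_j$ with probability above $p_0=\Phi(\sqrt{v'}/\sigma)$. On $E_j$ the interaction is not stopped early, and the sign of $D_j$ identifies $z_j$. So the average probability of $E_j$ is at most $p_0$.

*Under the target.* Draw a Poisson$(T)$ number of independent points from $\pi_z$. The events $E_j$ are then independent and equally likely, and each block receives a Poisson$(\varrho^{-2})$ number of points.

Within block $j$, the variable $z_jb_j$ has mean $\beta\varrho v+O(\varrho^2)$ and second moment $v+O(\varrho)$. As $\varrho\to0$, the variable $z_jD_j$ therefore converges in law to $N(\beta v,v)$, and $W_j\to v$ in probability. So the probability of $E_j$ tends to $\Phi(\beta\sqrt v)>p_0$. For small $\varrho$, it is at least $p_0+\Delta$ for a constant $\Delta>0$.

*Comparison.* Let $N=\sum_j\mathbf 1_{E_j}$. A Poisson$(T)$ variable equals $T$ with probability at least $1/(e\sqrt T)$. By Hoeffding's lemma,
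$$\log\mathbb E_{\pi_z^{\otimes T}}e^{-4\Delta N}\le\log(e\sqrt T)-4\Delta K(p_0+\Delta)+2\Delta^2K.$$
Apply Donsker–Varadhan to $-4\Delta N$ and average over $z$. This gives
$$\mathbb E_z\big[\beta\,\mathrm{ORegret}(T)\big]\ge2\Delta^2K-\log(e\sqrt T).$$

**(iii)** This is Assouad's argument. In round $t$, let $\hat z_j$ be the sign whose target is closer to $S_{\beta,t}(g_t)$ in $L_1$ on block $j$. By (13),
$$d_{\rm TV}\big(S_{\beta,t}(g_t),\pi_z\big)\ge\frac\varrho{cK}\sum_j\mathbf 1\{\hat z_j\ne z_j\}.$$

The KL divergence between the laws of the interaction under $z$ and under $z$ with sign $j$ flipped is at most $2\sigma^{-2}\mathbb E_zW_j$. These bounds sum over $j$ to at most $2\varrho^2T/\sigma^2=2K/\sigma^2$. By the Bretagnolle–Huber and Jensen inequalities, the expected fraction of wrong signs is at least $\frac14e^{-2/\sigma^2}$.

Pinsker's and Jensen's inequalities now give expected regret at least $\varrho^2/c$ in each round. Finally, $T\varrho^2=K$. ∎

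**Remark 1 (Dependence on $\beta$).** Take $K=\lceil e^\beta\rceil\ge8$ actions with orthonormal features and uniform $\mu$. Let $f$ be the indicator of a uniformly random action, so that $\|\theta\|=1$. The target gives that action mass at least $1/2$.

In each of the first $\lfloor K/2\rfloor$ rounds, the action is still unvisited with probability at least $1/2$. On that event, the coupling in (i) shows that $A_t$ hits it with average conditional probability at most $2/K\le1/4$. By Pinsker's inequality, the average of $\beta\,\mathrm{ORegret}(K)$ is at least $\lfloor K/2\rfloor/16$, for every $\sigma\ge0$.

## F Proof of Corollary 1

The case $\sigma=0$ reduces to $0<\beta\sigma<1$, since the learner can add its own noise.

**The plug-in learner.** Make every round a training round, and clip $\hat f_t$ to $[-1,1]$. Then
$$D_{\rm KL}\big(S_{\beta,t}(\hat f_t)\|\pi_t\big)\le\chi^2\big(S_{\beta,t}(\hat f_t)\|\pi_t\big)\le c\|\hat f_t-f\|_{2,t}^2.$$
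So the cumulative squared error bounds both regrets, for every $\beta$ and $\sigma$.

**Kernels.** Theorem 2, with the canonical feature map and $\theta_0=0$, gives $O(\log^3T)$.

For the plug-in learner, use one gradient recursion with $\gamma=1/(2\sqrt T)$. By (11) and (12), its cumulative squared error is $O(\sqrt T)$.

For the lower bounds, use the actions $\pm e_j$ of Section 4.2 with $K=\lfloor\sqrt T\rfloor$ and $\varrho^2=K/T$. Then $\|\theta\|\le1$, and parts (ii) and (iii) of Theorem 3 give order $\sqrt T$.

**Hölder lower bounds.** Divide $[0,1]^d$ into $K=m^d$ equal cubes. Let $b_j$ be a rescaled copy of a fixed smooth odd bump supported inside cube $j$. Then $f_z$ belongs to the class whenever $\varrho\le K^{-s/d}/c$.

Taking $K$ to be a small multiple of $T^{d/(2s+d)}$ in parts (ii) and (iii) gives the first two columns of Table 1. In part (i), take $\varrho\asymp K^{-s/d}$. The choice $K\asymp T$ gives order $T^{1-2s/d}$, and constant $K$ gives order $1$.

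**Hölder features.** Let $P_j$ be the $L_2$ projection onto the piecewise polynomials of degree at most $r$ on dyadic cubes of side $2^{-j}$. Denote its kernel by $\mathsf K_j$. Taylor's theorem and the boundedness of $P_j$ in the supremum norm give
$$\|f-P_jf\|_\infty\le c2^{-js}.$$

Let $\phi^{(j)}(a)$ list the monomials in the rescaled local coordinates of the cube containing $a$. Use separate vector coordinates for each cube, and normalize so that $\|\phi^{(j)}\|\le1$. By equivalence of norms on polynomials, every $g$ in the range of $P_j$ equals $\langle w,\phi^{(j)}\rangle$ for some $w$ with
$$\|w\|^2\le c2^{jd}\|g\|_2^2.\tag{14}$$

From $n$ rounds of training data, the estimator
$$\tilde f_j=\frac1{\nu n}\sum_to_tY_t\mathsf K_j(\cdot,A_t)$$
is unbiased for $P_jf$. Since $\int\mathsf K_j(a,a)\,da\le c2^{jd}$, it satisfies
$$\mathbb E\|\tilde f_j-P_jf\|_2^2\le c2^{jd}/n.\tag{15}$$
Taking $2^j\asymp n^{1/(2s+d)}$ gives squared error $O(n^{-2s/(2s+d)})$. The plug-in learner therefore has regret $O(T^{d/(2s+d)})$.

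For horizon $n$, put $J=\lceil d^{-1}\log_2n\rceil$ and
$$\phi=(J+1)^{-1/2}\big(\phi^{(0)},\dots,\phi^{(J)}\big).$$
Given $j_0\le J$, let $\theta$ represent
$$P_Jf=P_{j_0}f+\sum_{j_0<j\le J}(P_jf-P_{j-1}f),$$
with each summand placed at its own level. The approximation error satisfies $n\epsilon^2\le cn^{1-2s/d}$. By (14), level $j>j_0$ contributes at most $c(J+1)2^{j(d-2s)}$ to $\|\theta\|^2$. In both cases below, $\|\theta\|\le n$ and $\epsilon\le1$ once $n$ is large.

**The case $s\le d/2$.** Take $n=T$, $j_0=0$ and $\theta_0=0$. Then $\|\theta\|^2\le cT^{1-2s/d}\log^2T$, and Theorem 2 gives $O(T^{1-2s/d}\log^5T)$.

**The case $s>d/2$.** Restart NRS in epochs of lengths $n=2^k$. In an epoch of length $n$, choose $2^{j_0}\asymp n^{1/(2s+d)}$. Let $\theta_0$ represent, at level $j_0$, the estimator $\tilde f_{j_0}$ computed from the previous epoch. By (14) and (15),
$$\mathbb E\|\theta-\theta_0\|^2\le c\log n\left(\frac{2^{2j_0d}}n+2^{j_0(d-2s)}\right)\le c\,n^{-\frac{2s-d}{2s+d}}\log n.$$
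The terms $n\epsilon^2$ and $1/n$ are no larger, up to a constant.

Apply Theorem 2 conditionally on all earlier epochs. The expected KL divergence of this epoch's outputs from $\pi^{\otimes n}$ is at most
$$c\,n^{-\frac{2s-d}{2s+d}}\log^4n.$$
In the finitely many initial epochs, use training rounds with $\hat f_t=0$, at a constant total cost.

These bounds are summable over $k$. The chain rule and convexity, applied epoch by epoch as in (1), give bounded output regret. For the last claim, sum only from the epoch containing round $n$ onward. Discarding the earlier outputs of that epoch cannot increase the divergence, and the divergence of an infinite sequence is the supremum over its finite initial segments. ∎
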